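# The Price of Breaking the $T^{2/3}$ Barrier: Underprediction versus Overprediction in Sequential Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$ calibration error has two parts, one from forecasts that were too low and one from forecasts that were too high. We ask how the two can be traded against each other. Let $T^{\Phi(\alpha)}$ be the least overprediction error compatible with underprediction error $T^{\alpha}$ against an adaptive adversary. We show that $\Phi(\alpha)=1-\alpha$ exactly when $\alpha\notin(1/3,2/3)$, and that
$$\Phi\big(\tfrac23-\varepsilon\big)=\tfrac13+(3+o(1))\,\varepsilon\log_3(1/\varepsilon).$$
So for every $\delta>0$ the $T^{2/3}$ barrier can be broken with overprediction error $T^{1/3+\delta}$, but it cannot be broken with $T^{1/3}$.

We prove that the whole curve $\Phi$ is determined by a two-target version of the sign preservation game with reuse of Dagan et al. We then give a new labeler and a matching pointer for that game.

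## 1 Introduction

A forecaster is *calibrated* if an event occurs on about a $p$ fraction of the days on which it is given probability $p$. The two ways of missing this standard are seldom equally harmful. A system that reports the chance that a component is safe does far more damage by overstating that chance than by understating it. This concern has motivated *cautious* calibration in the batch setting [AJK24]. We study it for adversarial sequences.

**Sequential calibration.** In each round $t\in[T]$, a forecaster predicts $p_t\in[0,1]$ while an adversary simultaneously picks $y_t\in\{0,1\}$. Put $r_t(p)=\sum_{i\le t:\,p_i=p}(y_i-p)$ and
$$\mathrm{under}(T)=\sum_p r_T(p)^+,\qquad \mathrm{over}(T)=\sum_p r_T(p)^-,$$
where $r^\pm=\max\{\pm r,0\}$. The sum of the two is the calibration error $\mathrm{calerr}(T)$.

Foster and Vohra [FV98] achieved expected calibration error $O(T^{2/3})$; see also [Har22]. Qiao and Valiant [QV21] introduced the sign preservation game to prove a lower bound above $\sqrt T$. Dagan et al. [DDF+25] added reuse of cells to the game and obtained an $O(T^{2/3-\varepsilon})$ upper bound. Explicit exponents and efficient forecasters followed [DF26, Zha26, Che26]. Most recently, Zou [Zou26] and Noarov [Noa26] showed that the game determines the minimax exponent $\gamma^*$, and Noarov proved $0.58008<\gamma^*<0.60791$.

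These results bound the sum of the two errors. Inside the argument of [DDF+25], however, the two are kept apart: they are the pluses and minuses of the game. The labeler there even has a *bias parameter* that trades one sign for the other (their Lemma 5.1), which is set to zero at the root of the recursion. The resulting forecaster beats $T^{2/3}$ by erring on purpose in both directions. We ask how much error it needs in each.

Call $(\alpha,\beta)\in[0,1]^2$ *achievable* if, for every $\eta>0$ and all large $T$, some forecaster has $\mathbb E\,\mathrm{under}(T)\le T^{\alpha+\eta}$ and $\mathbb E\,\mathrm{over}(T)\le T^{\beta+\eta}$ against every adaptive adversary. Let $\Phi(\alpha)$ be the least $\beta$ for which $(\alpha,\beta)$ is achievable.

**Question 1.1.** *What is $\Phi$? In particular, how much must a forecaster overpredict to bring its underprediction error below $T^{2/3}$?*

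**Our contributions.** Our main result finds the threshold, and the exact rate of exchange just beyond it.

**Theorem 1.2 (The price of breaking the barrier).** *We have $\Phi(\alpha)=1-\alpha$ on $[0,\frac13]\cup[\frac23,1]$. On $[\frac13,\frac23]$ the function $\Phi$ is concave, and it exceeds $1-\alpha$ in the interior. As $\varepsilon\downarrow0$,*
$$\Phi\big(\tfrac23-\varepsilon\big)=\tfrac13+3\varepsilon\log_3\tfrac1\varepsilon+O\big(\varepsilon\log\log\tfrac1\varepsilon\big).$$

The upper bound strengthens the main theorem of [DDF+25]: error $T^{2/3-\varepsilon}$ is possible with one of its two parts far below $\sqrt T$. The lower bound shows that the exponent $2/3$ is optimal after all for forecasters that overpredict by at most $T^{1/3+o(1)}$.

The proof goes through a game with two targets. A tuple $\tau=(n,s,P,M)$ is *winning* if, with $n$ cells and $s$ rounds, the pointer can force either $P$ pluses or $M$ minuses (Section 2.2). For $n\ge2$ put
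$$\alpha(\tau)=\frac{\log(Pn)}{\log(sn^2)},\qquad \beta(\tau)=\frac{\log(Mn)}{\log(sn^2)}.$$

**Theorem 1.3 (Equivalence).** *For every $\alpha\in[0,1]$, we have $\Phi(\alpha)=\max\{1-\alpha,\varphi(\alpha)\}$, where*
$$\varphi(\alpha)=\sup\{\beta(\tau):\tau\text{ is winning and }\alpha(\tau)>\alpha\}\qquad(\sup\emptyset=0).$$

On the diagonal this recovers the characterization of $\gamma^*$ in [Zou26, Noa26]. Off the diagonal there is a new obstacle: the sampling noise at a newly used prediction can have either sign, while only one sign may be affordable.

It remains to solve the game when the pluses are almost as numerous as the cells and the rounds. The next two theorems do so, with the same constant $3$.

**Theorem 1.4 (Upper bound for the game).** *Let $v$ be a sufficiently large integer and $z=v^63^{-v}$. Every winning tuple satisfies*
$$M\le(27s^2n/P^3)^v\,s^z.$$

**Theorem 1.5 (Lower bound for the game).** *For all integers $m\ge K\ge4$ and all sufficiently large $j$, there is a winning tuple with*
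$$s\le n=K^{mj},\qquad s^2n/P^3\le(3+O(1/K))^j,\qquad M\ge(m/K)^j.$$

The bias parameter of [DDF+25] and the reciprocal weights of [Noa26] control the product $PM$. That is not enough here. At $s=n$ the pointer can preserve $n^{0.709}$ signs for large $n$ [Zou26], so no bound on the product can push $M$ below $n^{0.41}$. We need an arbitrarily small power of $n$, and our labeler is built on a different principle. The closest earlier sharp asymptotics we know are those of [Zou26, Theorem 4], which concern the symmetric game with far fewer rounds than cells.

Our forecaster comes from the minimax theorem, and we do not claim that it is efficient. We also give no closed form for the middle of the curve, which would include the value of $\gamma^*$.

## 2 Preliminaries

### 2.1 Online prediction and one-sided errors

The adversary sees all past predictions and outcomes. Replacing $(p_t,y_t)$ by $(1-p_t,1-y_t)$ exchanges the two errors, so achievability is symmetric in $\alpha$ and $\beta$.

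For upper bounds we use the minimax argument of [Har22]. Our predictions lie in a finite grid that depends only on $T$. Against a known mixed strategy of the adversary, the forecaster can compute $e_t=\Pr[y_t=1\mid\text{history}]$. Suppose it can then meet given bounds on both errors with probability $1-1/T$. By the minimax theorem applied to this event, a single randomized forecaster does the same against every adversary. The failure event adds at most $1$ to each expected error. We may therefore assume that the forecaster sees $e_t$.

### 2.2 Sign preservation with two targets

A row of cells starts empty. In each round the *pointer* picks a cell $c$. All pluses in cells $\ge c$ and all minuses in cells $\le c$ are erased, and the *labeler* then writes a sign in $c$. A tuple $(n,s,P,M)$ of positive integers is *winning* if the pointer, using cells in $[n]$, can force a board with at least $P$ pluses or at least $M$ minuses within $s$ rounds. Otherwise some deterministic labeler avoids both.

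In [DDF+25] the pointer must pick an empty cell. This gives the same winning tuples. A pointer that wants an occupied cell can take the sign there as the answer and skip the move, and the real board will always contain the imagined one.

**Lemma 2.1.**

1. *If $(n,s,P,M)$ is winning, then so is $(n,s,M,P)$, and $P,M\le\min\{n,s\}$.*
2. *The tuple $(k,k,k,1)$ is winning for every $k$.*
3. *The coordinatewise product of two winning tuples is winning.*

*Proof.* For (1), reflect the board, and consider the two constant labelers. For (2), sweep from left to right.

For (3) we use the substitution of [QV21]. Replace each cell of the first game by a block of $n'$ cells. To make a move, run the strategy for $(n',s',P',M')$ in that block until this run has $P'$ pluses or $M'$ minuses, and treat the result as a plus or a minus. If that sign survives in the first game, so do the signs it stands for. ∎

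## 3 Overview of Theorem 1.4: where the constant 3 comes from

This section gives intuition only. The labeler sets a price $a$ per round and a price $b$ per cell. It promises that after $t$ rounds the first $x$ cells hold at most $at+bx$ pluses. If $a+b\ge1$, it keeps this promise by always writing a plus. We want to lower $a^2b$ while keeping few minuses on the board.

**Wasted rounds pay for cells.** When the pointer returns to a stretch of cells, it erases the pluses there and wastes the rounds it spent on them. The labeler can therefore afford a higher cell price where many rounds have been spent.

Suppose we have strategies for all prices on a curve $b'=C/a'^2$. We start fresh cells at a very high round price and slide along the curve as rounds accumulate. Raising the cell price by $db'$ takes $db'/a'$ rounds per cell. Reaching round price $a$ thus takes
$$\int_a^\infty \frac{2C}{a'^4}\,da'=\frac{2C}{3a^3}$$
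rounds per cell. At price $a$, these rounds pay for two thirds of the final cell price $C/a^2$. We obtain a strategy on the curve $a^2b=C/3$.

**Restarts leave minuses behind.** The sub-strategies must be restarted often, and abandoned copies leave minuses on the board. We arrange that, in effect, only boundedly many copies per scale contribute. With $j$ levels of recursion and $d$ scales, one then expects about $\binom dj$ minuses. Taking $3^j=T^{3\varepsilon}$ and $d=\Theta(\log T)$ gives the exponent $3\varepsilon\log_3(1/\varepsilon)$.

## 4 Equivalence between One-Sided Calibration and Sign Preservation

This section presents the two reductions behind Theorem 1.3. Their proofs are in Appendix A.

### 4.1 Upper bounding the two errors

**Theorem 4.1.** *There are forecasters with the following expected errors.*

(a) *For every power of two $R\le\sqrt T$: $\mathrm{under}=O(T/R+R^2\log T)$ and $\mathrm{over}=O(R\log T)$.*

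(b) *Let $U,V\ge T^{1/3}$, and suppose that no winning tuple has $sn^2\le T$, $Pn>U$ and $Mn>V$. Then $\mathrm{under}=O((U+\sqrt T)\log^4T)$ and $\mathrm{over}=O(V\log^4T)$.*

As in [DDF+25], the forecaster cancels old errors before placing new ones. As in [Che26], it tracks observed residuals and predicts at a distance from $e_t$, so that drift controls the noise.

**Accounts.** Let $\Lambda=\ln T$. An *account* has a fixed prediction $p$ and a balance $B$, initially $0$. Each round is charged to one account: the forecaster predicts its $p$ and adds $y_t-p$ to its balance. The *surplus* of an account is $(B-1)^+$ and its *deficit* is $B^-$. Then
$$\mathrm{under}\le\text{total surplus}+\text{number of accounts},\qquad \mathrm{over}\le\text{total deficit}.\tag{1}$$

**Ledgers.** Let $J=[l,l']$ be a dyadic interval and $R\ge1/|J|$ a power of two. A *low ledger* of resolution $R$ has an account for each multiple of $1/R$ in $[l-1/R,l')\cap[0,1]$. Given $e_t\in J$, an account is *eligible* if $p\le\max\{e_t-1/R,0\}$. The ledger *places* the round in the lowest eligible account with balance below $\Lambda R$. If there is none, it uses the highest eligible account.

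The ledger thus builds a cushion in one account at a time, so that only one account is exposed to noise of the wrong sign. A single ledger proves part (a).

**Towers.** Cancelling errors removes the cushions, and we must limit how often fine ones are rebuilt. Let $n,k$ be powers of two and $|J|=1/(2n)$. A *low $(n,k)$-tower* on $J$ consists of low ledgers of resolutions $2n,4n,\dots,2kn$. A ledger is *full* if its total surplus is at least $11\Lambda k^2n$. The tower passes each placement to its coarsest ledger that is not full, or to the finest if all are full.

A *high* tower is the mirror image under $(y,p,B)\mapsto(1-y,1-p,1-B)$, which exchanges surplus and deficit.

**Setup for Algorithm 1.** Every round will be a *correction* or a *placement*. For a power of two $n$, the *cell* of round $t$ at scale $n$ is $\min\{\lfloor ne_t\rfloor,n-1\}$. A placement in cell $c$ is *$+$-alive* at that scale until a later placement has cell $\le c-3$. It is *$-$-alive* until a later placement has cell $\ge c+3$. Each kind of aliveness at scale $2n$ implies the same kind at scale $n$.

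For the current placement, let $h_n$ count the placements in its cell at scale $n$, itself included, that are alive in either sense. Then $1\le h_{2n}\le h_n\le T$.

A *node* $\nu$ is a triple $(n,k,\text{low})$ or $(n,k,\text{high})$, where $n,k$ are powers of two and $k^3n^2\le T$. Its *weights* $(u_\nu,w_\nu)$ are $(k^2n,kn)$ if it is low and $(kn,k^2n)$ if it is high.

**Lemma 4.2.** *Under the hypothesis of Theorem 4.1(b), each node $\nu$ can label online every placement with $h_n\ge k^3n^2$ so that, at the end and at scale $n$:*

- *at most $3U/u_\nu$ cells contain a $+$-alive placement labeled $+$;*
- *at most $3V/w_\nu$ cells contain a $-$-alive placement labeled $-$.*

*Moreover, when $n=1$, low nodes always say $-$ and high nodes always say $+$.*

The *route* of a placement starts at $(1,k)$, where $k$ is the largest power of two with $k^3\le h_1$. From $(n,k)$ it moves to $(2n,k)$ if $h_{2n}\ge k^3(2n)^2$. Otherwise it moves to $(n,k/2)$, or stops if $k=1$. By induction along the route, each of its pairs satisfies
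$$h_n\ge k^3n^2\qquad\text{and}\qquad h_{2n}<32k^3n^2.\tag{2}$$

The *list* of the placement consists of the low nodes along the route, followed by the high nodes in reverse order. Every node on the list labels the placement. The first says $-$ and the last says $+$.

For every pair $(\nu,\nu')$ that can be consecutive on a list, with $\nu=(n,k,\cdot)$, we keep one $(n,k)$-tower of the type of $\nu$ on each cell at scale $2n$.

> **Algorithm 1: Forecaster for Theorem 4.1(b).** In each round, observe $e_t$.
>
> 1. *Correction.* Look for a tower, on a cell $c$, that has surplus while the round's cell at that scale is $\le c-3$, or has deficit while the round's cell is $\ge c+3$. If one exists, charge the round to an account with surplus (respectively, deficit) in the coarsest ledger of that tower that has one.
> 2. *Placement.* Otherwise, find the first consecutive nodes $(\nu,\nu')$ on the list whose labels are $(-,+)$. Pass the round to the tower of $(\nu,\nu')$ on the round's cell.

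**Proof overview for Theorem 4.1.** A tower of $(\nu,\nu')$ has surplus $\tilde O(u_\nu)$ and deficit $\tilde O(w_\nu)$. Its surplus survives only if one of its placements is $+$-alive, and the label $+$ from $\nu'$ limits the number of such towers. Its deficit survives only if one of its placements is $-$-alive, and the label $-$ from $\nu$ limits the number of those. Stopping where the label changes therefore controls both errors.

### 4.2 Lower bounding the two errors

**Theorem 4.3.** *There are constants $c_0,C_0>0$ and adaptive adversaries with the following guarantees against every forecaster, for $T\ge4$.*

(a) *For every positive integer $N\le\sqrt T/32$: with probability at least $c_0$, either $\mathrm{under}\ge T/(32N)$ or $\mathrm{over}\ge N/8$.*

(b) *If $(n,s,P,M)$ is winning and $T\ge C_0sn^2\ln^2T$: with probability at least $1/2$, either $\mathrm{under}\ge Pn$ or $\mathrm{over}\ge Mn$.*

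Part (a) tosses fair coins and freezes a fluctuation. Part (b) uses the adversary and the invariant of [DDF+25, Theorem 4.2], with the two signs counted separately. We include a short proof for completeness.

## 5 An upper bound for the two-target game

### 5.1 Analysis overview

Fix a large integer $v$, and put
$$z=v^63^{-v},\qquad \Gamma=v^3/z=3^v/v^3,\qquad W(a,b)=(a^2b)^{-v}.$$
All constants hidden by $O(\cdot)$ in this section are absolute. We define two mutually recursive labelers. The first knows the left end of the board, and the second does not.

**Lemma 5.1.** *For all $a,b>0$ there are labelers $\mathsf A(a,b)$ on the cells $1,2,\dots$ and $\mathsf B(a,b)$ on $\mathbb Z$ with the following guarantees after any $t\ge1$ rounds. Here $W=W(a,b)$, and $\ell$ is the leftmost cell picked so far.*

- **(A1)** *For every integer $x\ge0$, $\mathsf A$ has at most $at+bx$ pluses in cells $\le x$.*
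- **(A2)** *For every $D>0$, $\mathsf A$ has at most $Wt^z\min\{1,at/(bD)\}$ minuses in cells $\ge D$.*
- **(B1)** *For every integer $x\ge\ell-1$, $\mathsf B$ has at most $at+b(x-\ell+1)$ pluses in cells $\le x$.*
- **(B2)** *$\mathsf B$ has at most $\Gamma Wt^z$ minuses.*

*Proof of Theorem 1.4.* Use $\mathsf A(a,b)$ with $a=P/(3s)$ and $b=P/(3n)$. By (A1), it never has more than $2P/3$ pluses. If the tuple is winning, the pointer must therefore reach $M$ minuses. By (A2), $M\le W(a,b)s^z$. ∎

If $a+b\ge1$, both labelers always write plus. The guarantees hold because $\min\{t,x\}\le at+bx$. From now on assume $a+b<1$, so that $W\ge1$.

A *copy* of a labeler sees only the rounds passed to it. Any of its signs that remains on the true board also remains on the copy's own board. A copy of $\mathsf A$ *with origin $o$* treats cell $o+x$ as its cell $x$.

**Parameters of $\mathsf A$.** Put
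$$q=1+\frac1v,\qquad \rho=2-\frac4v,\qquad \kappa=\frac{q^{\rho+1}-1}{q^\rho(q-1)}.$$
Bernoulli's inequality gives $\kappa\ge(3-4/v)q^{-2}$. Hence $\kappa\ge2$ and $\kappa^{-v}=O(3^{-v})$.

Let $a_i=aq^i$, and let $I\ge1$ be least with $a_I\ge1$. Put
$$b_i=\kappa b\,q^{-\rho i}\ \ (0\le i<I),\qquad b_I=0,\qquad \sigma_i=\frac{a_i}{b_{i-1}-b_i}\ \ (1\le i\le I).$$
Since $1/v\le q^\rho-1\le1$, we have
$$W_i:=W(a_i,b_i)=\kappa^{-v}q^{-4i}W\ \ (i<I),\qquad \sigma_i\le vq^{3i}a/b.\tag{3}$$

> **Algorithm 2: Definition of $\mathsf A(a,b)$.** Maintain real *fronts* $0=f_0\le f_1\le\dots\le f_I<f_{I+1}=\infty$, with $f_1,\dots,f_I$ initially $0$. *Zone $i$* is $(f_i,f_{i+1}]$. Suppose the pointer picks $x$ in zone $i$.
>
> 1. If $i\ge1$ and $f_i+\sigma_i\ge x$, write a minus and set $f_i\gets x$. This round is an *anchor* of zone $i$.
> 2. Otherwise the round is *ordinary*. Write the sign chosen by the copy of the current epoch. If $i\ge1$, set $f_i\gets f_i+\sigma_i$.
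>
> An *epoch* is a maximal run of consecutive ordinary rounds in one zone. It receives a fresh copy when it starts:
>
> - In zone $I$, the copy always writes plus.
> - In zone $i<I$, if the previous round picked a cell $\le f_i$, the copy is $\mathsf A(a_i,b_i)$ with origin $\lfloor f_i\rfloor$.
> - In all other cases, the copy is $\mathsf B(a_i,b_i)$.

> **Algorithm 3: Definition of $\mathsf B(a,b)$.** Write minuses for the first $v^2$ rounds. Then alternate between two phases.
>
> 1. *Main phase.* Follow a fresh copy of $\mathsf A\big((1-\frac1v)a,(1-\frac1v)b\big)$ with origin $\ell-1$, until the pointer picks a new leftmost cell. That round starts a waiting phase.
> 2. *Waiting phase.* If $t'$ rounds precede the phase, follow a fresh copy of $\mathsf B(va,b/v)$ for $\lfloor t'/v^2\rfloor$ rounds.

The recursion has finite depth. To see this, give $\mathsf A(a,b)$ rank $a^2b$ and $\mathsf B(a,b)$ rank $\frac23a^2b$. Every call multiplies the rank by at least $4/3$, and rank at least $1$ implies $a+b\ge1$.

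### 5.2 Lemmas for the inductive proof

In this subsection we assume that every copy satisfies Lemma 5.1.

**Lemma 5.2.** *Algorithm 3 satisfies (B1) and (B2).*

*Proof.* The first round of a waiting phase erases all earlier pluses. So the pluses on the board come from at most one waiting phase and one main phase. The number in cells $\le x$ is at most
$$\Big(va\cdot\frac t{v^2}+\frac bv(x-\ell+1)\Big)+\Big(1-\frac1v\Big)\big(at+b(x-\ell+1)\big),$$
which is (B1).

Suppose the waiting phases begin after $t_1<t_2<\cdots$ rounds. Then $t_{j+1}\ge(1+\frac1{2v^2})t_j$, so $\sum_jt_j^z=O(v^2/z)\,t^z$. The $j$th waiting phase and the main phase before it each have length at most $t_j$, and the last main phase has length at most $t$.

The value of $W(\cdot,\cdot)$ is $(1-1/v)^{-3v}W\le64W$ for a main copy and $v^{-v}W$ for a waiting copy. The number of minuses is therefore at most
$$v^2+O(v^2/z)\,(64+\Gamma v^{-v})\,Wt^z.$$
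Since $\Gamma v^{-v}\le1$ and $\Gamma=v^3/z$, this is at most $\Gamma Wt^z$ for large $v$. ∎

**Lemma 5.3.** *Algorithm 2 satisfies (A1).*

*Proof.* Let $t_i$ be the number of rounds so far in zone $i$. Then $f_i\le\sigma_it_i$ for $1\le i\le I$. Define
$$\Psi(x)=at_0+\sum_{i=1}^I(b_{i-1}-b_i)\min\{x,f_i\}.$$
This function is nondecreasing in $x$ and in time. Its slope on $(0,f_{i+1})$ is at least $b_i$.

We claim that the cells $\le x$ always hold at most $\Psi(x)$ pluses. By monotonicity, it suffices to check this when a plus is written at $x$. Suppose this happens in the $m$th round of an epoch in zone $i$, and let $\Psi^0$ be the function $\Psi$ just before that epoch.

If the epoch uses $\mathsf A$, let $o$ be its origin. Otherwise let $o+1$ be the leftmost cell picked in the epoch so far. In both cases, all remaining pluses from before the epoch lie in cells $\le o$. In the first case this is because the preceding round picked a cell $\le o$.

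The epoch itself contributes at most $a_im+b_i(x-o)$ pluses, by (A1), by (B1), or because $a_I\ge1$. The total is at most
$$\Psi^0(o)+b_i(x-o)+a_im\ \le\ \Psi^0(x)+a_im\ =\ \Psi(x).$$
For the last equality, either $i=0$ and $t_0$ has grown by $m$, or $f_i$ has advanced by $m\sigma_i$ and is still below $x$. This proves the claim.

Next, $\min\{x,f_i\}\le(1-q^{-i})x+q^{-i}\sigma_it_i$ and $(b_{i-1}-b_i)q^{-i}\sigma_i=a$. Therefore
$$\Psi(x)\le at+x\Big(b_0-\sum_{i=1}^I(b_{i-1}-b_i)q^{-i}\Big).$$
The last term of the sum is $b_{I-1}q^{-I}$. It is at least the whole tail that would result from continuing the sequence $b_i$ geometrically. Hence the sum is at least
$$b_0(q^\rho-1)\sum_{i\ge1}q^{-(\rho+1)i}=b_0\,\frac{q^\rho-1}{q^{\rho+1}-1}=b_0\Big(1-\frac1\kappa\Big).$$
Since $b_0=\kappa b$, we obtain $\Psi(x)\le at+bx$. ∎

**Lemma 5.4.** *For each $i<I$, at most $2\Gamma W_it^z$ minuses on the board come from ordinary rounds of zone $i$.*

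*Proof.* Fronts only move right. A round in a zone above $i$ therefore erases all earlier minuses of zone $i$. Consider the epochs of zone $i$ since the last such round, or since the start if there is none. Let their lengths be $m_1,\dots,m_k$. The first contributes at most $\Gamma W_it^z$ minuses.

Each later epoch is immediately preceded by an anchor of zone $i$ or by a round in a lower zone. So $i\ge1$ if such an epoch exists, and the epoch uses a copy of $\mathsf A$.

Fix $j\ge2$ and put $S_j=m_j+\dots+m_k$. From the start of epoch $j$ through the last round of epoch $k$, the front $f_i$ advances by at least $\sigma_iS_j$. That last round picks a cell beyond the advanced front. Thus the remaining minuses of epoch $j$ lie at distance at least $\sigma_iS_j$ from its origin. By (A2), their number is at most
$$W_im_j^z\cdot\frac{a_im_j}{b_i\sigma_iS_j}=W_i(q^\rho-1)\frac{m_j^{1+z}}{S_j}\le W_i\,m_jS_j^{z-1}.$$
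Finally, $\sum_{j\ge2}m_jS_j^{z-1}\le\int_0^tu^{z-1}\,du=t^z/z\le\Gamma t^z$. ∎

### 5.3 Proof of Lemma 5.1

We use induction on the depth of the recursion. By Lemmas 5.2 and 5.3, only (A2) remains. Put $\xi=\min\{1,at/(bD)\}$. Since $f_i\le\sigma_it$, (3) gives
$$\mathbf 1[f_i\ge D]\le vq^{3i}\xi\qquad(1\le i\le I).$$

**Ordinary rounds.** Ordinary rounds of zone $I$ write no minuses. The minuses of zone $i<I$ lie in cells $\le f_{i+1}$. By Lemma 5.4 and (3), the total in cells $\ge D$ is at most
$$\sum_{i<I}2\Gamma\kappa^{-v}q^{-4i}Wt^z\cdot vq^{3i+3}\xi=O(v^2\Gamma3^{-v})\,Wt^z\xi=O(1/v)\,Wt^z\xi.$$

**Anchors.** Successive anchors of zone $i$ move strictly right. So at most one of them is on the board, and it lies in a cell $\le f_i$. As $q^I\le q/a$, the number of anchors in cells $\ge D$ is at most
$$\sum_{i=1}^Ivq^{3i}\xi=O(v^2a^{-3})\,\xi.$$
From $a+b<1$ we get $a^2b\le\min\{a^2,1/4\}$, so $W\ge4^{v-2}a^{-4}$. The anchors therefore contribute $O(v^24^{-v})\,W\xi$.

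For large $v$, the two contributions sum to at most $Wt^z\xi$. ∎

## 6 A matching lower bound for the two-target game

The pointer sweeps from left to right. At every scale it replays a block with a small probability $\lambda$, and it makes actual moves only inside exactly $j$ nested replays. We couple this process with a stopped version that keeps the minuses. The use of two modes that the labeler cannot distinguish follows the typed pointers of [Che26]. The choice of $j$ scales out of $d$ has a precedent in [DDF+25, Lemma 7.1].

Fix $K\ge4$ and $\lambda\in(0,1)$. For $d\ge0$ and $j\in\mathbb Z$ we define two random sequences of cells in $[K^d]$: a *complete run* $\mathcal C_{d,j}$ and a *stopped run* $\mathcal S_{d,j}$. For $d=0$, both pick the only cell once if $j=0$, and both are empty otherwise. For $d\ge1$, split the cells into $K$ equal blocks. All sub-runs below are independent, and each range of blocks is visited from left to right.

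- $\mathcal C_{d,j}$: Play $\mathcal C_{d-1,j}$ in blocks $1,\dots,K-1$. With probability $1-\lambda$, play $\mathcal C_{d-1,j}$ in block $K$. Otherwise play $\mathcal S_{d-1,j}$ in block $K$, and then *replay* blocks $1,\dots,K-1$ with $\mathcal C_{d-1,j-1}$.
- $\mathcal S_{d,j}$: Draw $k$ uniformly from $[K]$. Play $\mathcal C_{d-1,j}$ in blocks $1,\dots,k-1$ and $\mathcal S_{d-1,j}$ in block $k$. If $k=K$, also draw $k'$ uniformly from $[K-1]$, and replay blocks $1,\dots,k'-1$ with $\mathcal C_{d-1,j-1}$ and block $k'$ with $\mathcal S_{d-1,j-1}$.

**Lemma 6.1.** *Both runs have expected length at most $L_{d,j}=K^d(1+3\lambda)^d3^{-j}$. For any labeler, let $X$ be the expected number of pluses at the end of $\mathcal C_{d,j}$, and $Y$ the expected number of minuses at the end of $\mathcal S_{d,j}$. Then $X+\omega_{d,j}Y\ge D_{d,j}$, where*
$$\omega_{d,j}=K^d(\lambda K)^j,\qquad D_{d,j}=K^d\binom dj(1-\lambda)^{d-j}\big(\lambda(1-\tfrac1K)\big)^j.$$

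*Proof.* Both claims hold for $d=0$, and we use induction on $d$. Note that $L_{d-1,j-1}=3L_{d-1,j}$. The complete run thus has expected length at most $(K+3\lambda K)L_{d-1,j}$. The stopped run has expected length at most $(\frac{K+1}2+\frac32)L_{d-1,j}\le KL_{d-1,j}$.

Conditional on reaching block $k$ in the first sweep, the history has the same law in both runs. After such a history, let $X_k$ be the expected number of its own pluses left by a complete sub-run in that block. Let $Y_k$ be the expected number of its own minuses left by a stopped one. Define $X_k',Y_k'$ in the same way for block $k$ of the replay, where the laws of the histories also agree. Conditioning on the history and applying the inductive hypothesis gives
$$X_k+\omega_{d-1,j}Y_k\ge D_{d-1,j},\qquad X_k'+\omega_{d-1,j-1}Y_k'\ge D_{d-1,j-1}.$$

Pluses survive play in blocks to their right, and the minuses of block $K$ survive the replay. Hence
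$$X\ge(1-\lambda)\sum_{k\le K}X_k+\lambda\sum_{k<K}X_k',\qquad Y\ge\frac1K\sum_{k\le K}Y_k+\frac1{K^2}\sum_{k<K}Y_k'.$$
We have $\omega_{d,j}/K=\omega_{d-1,j}$ and $\omega_{d,j}/K^2=\lambda\omega_{d-1,j-1}$. By Pascal's rule,
$$X+\omega_{d,j}Y\ge(1-\lambda)KD_{d-1,j}+\lambda(K-1)D_{d-1,j-1}=D_{d,j}.\qquad∎$$

*Proof of Theorem 1.5.* Take $d=mj$ and $\lambda=1/(3m)$, and write $D=D_{d,j}$ and $\omega=\omega_{d,j}$. Put
$$n=K^d,\qquad s=\lceil n(e/3)^j\rceil,\qquad P=\lceil D/4\rceil,\qquad M=\lceil D/(4\omega)\rceil.$$
Then $L_{d,j}\le s\le n$.

Suppose this tuple is not winning. Take a labeler that avoids both targets, and restart it every $s$ rounds. In either run the expected number of copies is at most $2$. So $X+\omega Y\le2(P-1)+2\omega(M-1)<D$, contradicting Lemma 6.1.

As $j\to\infty$, Stirling's formula gives $(D/n)^{1/j}\to\zeta/3$ and $(D/\omega)^{1/j}\to\zeta m/K$, where
$$\zeta=\Big(1+\frac1{m-1}\Big)^{m-1}\Big(1-\frac1{3m}\Big)^{m-1}\Big(1-\frac1K\Big)=e^{2/3}+O(1/K).$$
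Also $\zeta\ge(\frac43)^3\cdot\frac23\cdot\frac34>1$. Hence $M\ge(m/K)^j$ for large $j$, and $(s^2n/P^3)^{1/j}\to3e^2/\zeta^3=3+O(1/K)$. ∎

## 7 Proof of Theorem 1.2

**Shape of the curve.** The identity $\Phi(\alpha)=1-\alpha$ outside $(\frac13,\frac23)$ is proved in Appendix A.1.

The point $(\alpha(\tau),\beta(\tau))$ of a product of tuples is the average of the points of its factors, weighted by $\log(sn^2)$. By Lemma 2.1, the closure of the set of winning points is therefore convex, and it contains $(\frac23,\frac13)$ and $(\frac13,\frac23)$. So on $[\frac13,\frac23)$ the function $\varphi$ is concave and at least $1-\alpha$, and Theorem 1.3 gives $\Phi=\varphi$ there.

The expansion proved next shows that $\Phi$ is continuous at $\frac23$ and exceeds $1-\alpha$ just below it. Concavity then gives $\Phi(\alpha)>1-\alpha$ on all of $(\frac13,\frac23)$.

For a tuple $\tau$, write $H=sn^2$ and $Q=s^2n/P^3$. Then $Q=H^{2-3\alpha(\tau)}$.

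**Upper bound.** Let $\tau$ be winning with $\alpha(\tau)>\frac23-\varepsilon$, so that $Q<H^{3\varepsilon}$. Applying Theorem 1.4 to large powers of $\tau$ removes the factor $27^v$ and gives $M\le Q^vs^z$. Since $P\le s$, we also have $n^3=Hn/s\le HQ$. Therefore
$$\beta(\tau)\le\tfrac13+\varepsilon+3\varepsilon v+z.$$
We can choose $v=\log_3\frac1\varepsilon+O(\log\log\frac1\varepsilon)$ so that $z\le\varepsilon$. This gives the upper bound.

**Lower bound.** The tuples of Theorem 1.5 have $n^3/Q\le H\le n^3$, so $\ln H=j(3m\ln K-O(1))$. They therefore satisfy
$$\tfrac23-\alpha(\tau)<\frac{\ln3+C/K}{9m\ln K},\qquad \beta(\tau)-\tfrac13\ge\frac{\ln(m/K)}{3m\ln K}$$
for an absolute constant $C$. Take $K=\lceil\ln\frac1\varepsilon\rceil$ and $m=\lceil(\ln3+C/K)/(9\varepsilon\ln K)\rceil$. Then $\alpha(\tau)>\frac23-\varepsilon$ and
$$\beta(\tau)\ge\tfrac13+3\varepsilon\log_3\tfrac1\varepsilon-O\big(\varepsilon\log\log\tfrac1\varepsilon\big).\qquad∎$$

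## A Proofs for Section 4

### A.1 Proof of Theorem 1.3

**Lower bound.** Suppose $\alpha+\beta<1$. By symmetry we may assume $\beta<1/2$. Choose $\beta'$ with $\beta<\beta'<\min\{1/2,1-\alpha\}$. Theorem 4.3(a) with $N=\lfloor T^{\beta'}\rfloor$, together with Markov's inequality, shows that $(\alpha,\beta)$ is not achievable.

Now suppose a winning tuple $\tau$ has $\alpha(\tau)>\alpha$ and $\beta(\tau)>\beta$. Apply Theorem 4.3(b) to the $k$th power of $\tau$, with $T=(sn^2)^{k+o(k)}$. With probability at least $1/2$, either $\mathrm{under}\ge T^{\alpha(\tau)-o(1)}$ or $\mathrm{over}\ge T^{\beta(\tau)-o(1)}$. Again $(\alpha,\beta)$ is not achievable.

**Upper bound.** For $\alpha\ge\frac23$, Theorem 4.1(a) with $R=\Theta(T^{1-\alpha})$ achieves $(\alpha,1-\alpha)$. The case $\alpha\le\frac13$ is symmetric. So $\Phi(\alpha)=1-\alpha$ in these ranges.

For $\frac13<\alpha<\frac23$, let $\beta=\max\{1-\alpha,\varphi(\alpha)\}$. By the definition of $\varphi$, the values $U=T^\alpha$ and $V=T^\beta$ satisfy the hypothesis of Theorem 4.1(b). One of them is at least $\sqrt T$. Hence that theorem, or its mirror image, achieves $(\alpha,\beta)$. ∎

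### A.2 Deferred proofs for Section 4.1

*Proof of Lemma 4.2.* If $n=1$, then $k\le T^{1/3}\le\min\{U,V\}$, so the stated constant labels work.

Let $n\ge2$ and $m=k^3n^2$. The tuple
$$\big(n,\ \lfloor T/m\rfloor,\ \lfloor U/u_\nu\rfloor+1,\ \lfloor V/w_\nu\rfloor+1\big)$$
is not winning. Otherwise its product with $(k,k,k,1)$ for low $\nu$, or with $(k,k,1,k)$ for high $\nu$, would violate the hypothesis. Fix a labeler that avoids both targets.

We treat each residue class of cells modulo $3$ separately, using the reduced transcripts of [DDF+25, Appendix A.2]. Maintain a transcript of play against the labeler. To label a placement in cell $c$:

1. While the last move of the transcript is a plus strictly right of $c$ or a minus strictly left of $c$, undo that move.
2. If $c$ is occupied on the transcript's board, return the sign there. Otherwise append the move $c$ and return the labeler's answer.

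Apart from a sign that is itself undone, undoing only restores signs. So a plus leaves the board only on a placement at least three cells to its left. It follows that every $+$-alive placement labeled $+$ has a plus in its cell on the board. The same holds for minuses. This gives the claimed counts, provided that no transcript needs more than $T/m$ moves.

Consider successive occurrences of a cell $c$ in a transcript, appended at times $t<t'$. We include a move that is about to be appended. The move following the first occurrence is on the side that preserves its sign. A later move before $t'$ erases that sign, so it is on the other side. Hence no placement in $c$ made by time $t$ is alive at time $t'$.

Since $h_n\ge m$ at time $t'$, there are at least $m$ placements in $c$ during $(t,t']$. There are also at least $m$ by the time of the first occurrence of $c$. These sets of placements are disjoint, so the transcript has at most $T/m$ moves. ∎

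**Concentration.** There are $O(\Lambda^2)$ pairs $(\nu,\nu')$, each with $O(kn)=O(\sqrt T)$ accounts. We may assume that $T$ is large. By the Azuma–Hoeffding inequality and a union bound, the following holds with probability at least $1-1/T$. For every account, every $\ell$ successive rounds charged to it, and every $R>0$,
$$\Big|\sum(y_t-e_t)\Big|\le2\sqrt{\Lambda\ell}\le\frac\ell R+\Lambda R.\tag{4}$$
We work on this event. About initial balances we use only that they lie in $[0,1]$, so the analysis transfers to high towers by reflection.

In a ledger of resolution $R$, a *downward* correction has $B>1$ and $e_t\le p-1/R$. An *upward* correction has $B<0$ and $e_t\ge p+1/R$. The corrections of Algorithm 1 have this form, because the accounts of a tower lie within one cell width of its interval. No correction gives surplus to an account without surplus, or deficit to an account without deficit.

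**Lemma A.1.** *Under any mixture of placements and corrections, a low ledger on $J$ of resolution $R$ satisfies the following.*

1. *Every balance is at least $-\Lambda R$.*
2. *Over a period without downward corrections, the number of accounts with deficit grows by at most one.*
3. *Over a period with $\ell$ placements, the total surplus grows by at most $3\ell/R+4\Lambda R^2|J|$.*

*Proof.* An account with $p=0$ never decreases. For any other account, each charged round that is not a downward correction has $e_t-p\ge1/R$. By (4), a balance falls by at most $\Lambda R$ over any period without downward corrections. Balances are nonnegative initially and just after a downward correction. This proves part 1.

For part 2, take the highest account that receives a placement during the period, if there is one. At that moment all lower accounts have balance at least $\Lambda R$, so they end the period without deficit. Higher accounts receive only corrections.

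For part 3, fix an account that starts the period with balance $B_0$. Consider the last moment of the period at which its balance is at most $B^*=\max\{B_0,\Lambda R+1\}$. Every later round charged to it starts above $\Lambda R$. Such a round is either a downward correction or a placement in the highest eligible account, for which $e_t-p\le2/R$.

If there are $\ell_1$ such placements and $\ell_2$ such corrections, then (4) bounds the final balance by
$$B^*+\frac{2\ell_1-\ell_2}R+\frac{\ell_1+\ell_2}R+\Lambda R.$$
So the surplus of the account grows by at most $3\ell_1/R+2\Lambda R$. Sum over the at most $2R|J|$ accounts. ∎

**Lemma A.2.** *At time $T$, a tower of $(\nu,\nu')$ has surplus $O(\Lambda^2u_\nu)$ and deficit $O(\Lambda^2w_\nu)$. It has surplus only if one of its placements is $+$-alive at the tower's scale, and deficit only if one is $-$-alive.*

*Proof.* By symmetry, take a low $(n,k)$-tower on cell $c$. Write $u=k^2n$ and $w=kn$.

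Let $t^+$ be the time of the last placement with cell $\le c-3$, and $t^-$ the time of the last with cell $\ge c+3$. Use $0$ if there is none. Corrections have priority, so the tower has no surplus at $t^+$ and no deficit at $t^-$. Its placements after $t^+$ are exactly its $+$-alive ones, and those after $t^-$ are exactly its $-$-alive ones. This proves the second claim.

Applying (2) to the last placement in each of these two sets shows that each set has fewer than $32uw$ elements. The tower has $O(\Lambda)$ ledgers, and each satisfies $4\Lambda R^2|J|\le8\Lambda u$.

*Surplus.* Apply Lemma A.1(3) from time $t^+$ to the finest ledger, where $R=2w$. Its surplus is at most $48u+8\Lambda u$. Any other ledger that was used was not full just before its last placement. By Lemma A.1(3), its final surplus is at most $19\Lambda u+3$.

*Deficit.* The coarsest ledger has at most two accounts, so its deficit is at most $4\Lambda n\le4\Lambda w$.

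Now fix a ledger of resolution $R>2n$. Cut the time after $t^-$ into periods at the downward corrections of this ledger. Call a period *active* if the ledger receives a placement in it. By Lemma A.1(2), the number of accounts with deficit is at most the number of active periods.

At a downward correction of this ledger, the ledger of resolution $R/2$ has no surplus, because coarser ledgers are corrected first. At a placement in this ledger, the ledger of resolution $R/2$ is full. By Lemma A.1(3), filling it takes at least $uR/2$ placements. So there are at most $1+64w/R$ active periods. By Lemma A.1(1), the deficit is at most $\Lambda R(1+64w/R)\le66\Lambda w$. ∎

*Proof of Theorem 4.1.* For (a), use one low ledger on $[0,1]$ and make no corrections. The bounds follow from (1) and Lemma A.1.

For (b), fix a pair $(\nu,\nu')$ with $\nu=(n,k,\cdot)$. A tower of this pair with deficit has a placement that is $-$-alive at scale $n$ and labeled $-$ by $\nu$. By Lemma 4.2, there are at most $6V/w_\nu$ such towers.

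The scale of $\nu'$ is $n/2$, $n$ or $2n$, and $u_{\nu'}\ge u_\nu/4$. A tower with surplus has a placement that is $+$-alive at the scale of $\nu'$ and labeled $+$ by $\nu'$. There are at most $4\cdot3U/u_{\nu'}\le48U/u_\nu$ such towers.

Apply Lemma A.2 and sum over the $O(\Lambda^2)$ pairs. The total surplus is $O(\Lambda^4U)$ and the total deficit is $O(\Lambda^4V)$. There are $O(\Lambda^2\sqrt T)$ accounts, so (1) and Section 2.1 complete the proof. ∎

### A.3 Deferred proofs for Section 4.2

The adversary can freeze either error. Outputting only ones never decreases $\mathrm{under}$, and outputting only zeros never decreases $\mathrm{over}$.

*Proof of Theorem 4.3(a).* Call a prediction *high* if it exceeds $\frac12-\frac1{8N}$, and *low* otherwise. The adversary tosses fair coins until $N^2$ high predictions have been made, and then outputs zeros. We may view the coins as read from two independent tapes, one for each kind of prediction.

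With probability bounded below by an absolute constant, the first $N^2$ bits of the high tape sum to at most $N^2/2-N/4$. Independently, with probability at least $3/4$, the first $T$ partial sums of the low tape all lie within $\sqrt T$ of their means, by Kolmogorov's inequality. Suppose both events occur.

If $N^2$ high predictions are made, their residuals then sum to at most $-N/4+N/8$, so $\mathrm{over}(T)\ge N/8$. Otherwise there are at least $T/2$ low predictions. Their residuals sum to at least $T/(16N)-\sqrt T\ge T/(32N)$. ∎

*Proof of Theorem 4.3(b).* Put $\theta=6n\ln T$ and $l_c=\frac13+\frac{c-1}{3n}$. Let $\mu_c$ be the midpoint of $I_c=[l_c,l_{c+1})$. Define
$$S^+(x)=\sum_{p<x}r(p)^+,\qquad S^-(x)=\sum_{p\ge x}r(p)^-.$$

The adversary simulates a winning pointer. For a move at $c$, it plays an *epoch* of $\mathrm{Ber}(\mu_c)$ outcomes, possibly empty, until one of the following holds.

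1. The quantity $G=\sum_{p\in I_c}|r(p)|$ is at least $\theta$. The sign is then plus if $\sum_{p\in I_c}r(p)^+\ge\theta/2$, and minus otherwise.
2. The quantity $F=S^+(l_c)+S^-(l_{c+1})$ has grown by at least $\theta$ during the epoch. The sign is then plus if $S^+(l_c)$ has grown by at least $\theta/2$, and minus otherwise.

When the pointer reaches a target, the adversary freezes the corresponding error.

*Duration.* Truncate the process at round $T$. Within an epoch, let $Z$ and $Z'$ be the sums of $\operatorname{sign}(\mu_c-p)\,r(p)$ over $p\in I_c$ and over $p\notin I_c$, respectively, with $\operatorname{sign}(0)=1$.

Before each round, $|Z|\le G<\theta$. A prediction inside $I_c$ gives $Z$ an increment with nonnegative mean and variance at least $2/9$. It therefore raises $(Z+\theta)^2$ by at least $2/9$ in expectation. As $(Z+\theta)^2\le9\theta^2$ throughout a nonempty epoch, an epoch has $O(\theta^2)$ such rounds in expectation.

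A prediction outside $I_c$ raises $Z'$ by at least $1/(6n)$ in expectation. Since $Z'=2F+G-\mathrm{calerr}$, the growth of $Z'$ over an epoch is at most $3(\theta+1)$ minus the growth of $\mathrm{calerr}$. Summed over all epochs, this is at most $3(\theta+1)s$. So there are $O(n\theta s)$ such rounds in expectation.

The expected total duration is thus $O(s\theta^2)$. For large $C_0$, the simulation finishes before round $T$ with probability at least $3/4$.

*Preservation.* When a plus is written in $c$, fix the set of predictions $p<l_{c+1}$ whose residual is positive at that moment. While the plus survives, all means are at least $l_{c+1}+\frac1{6n}$. Let $\Sigma$ be the sum of the residuals over the fixed set. By Hoeffding's lemma, $\exp(-4\Sigma/(3n))$ is a supermartingale during that time. By the maximal inequality, $\Sigma$ ever falls by $\theta/4$ with probability at most $e^{-\theta/(3n)}=T^{-2}$.

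Since $S^+(l_{c+1})\ge\Sigma$, with equality at the start, the same bound applies to $S^+(l_{c+1})$. Minuses are symmetric. With probability at least $3/4$, no such fall occurs for any sign. Assume this is the case.

*Counting.* We claim that if the $k$th plus from the left is in cell $c$, then $S^+(l_{c+1})\ge(k+1)\theta/4$ at the time it is written. Indeed, $S^+(l_c)\ge(k-1)\theta/4$ throughout its epoch. This is trivial for $k=1$, and otherwise follows from induction and preservation for the previous plus. Either rule for writing a plus then supplies a further $\theta/2$.

So $P$ pluses give $\mathrm{under}\ge P\theta/4\ge Pn$. Symmetrically, $M$ minuses give $\mathrm{over}\ge Mn$. ∎
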